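# Sharp constants and eigenvalue asymptotics for the FETI-DP preconditioner for full DG discretizations in two dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an elliptic problem whose coefficient is constant on each of $N$ shape regular polygonal subdomains. It is discretized by the symmetric interior penalty method of degree $p$ on a conforming, shape regular triangulation. For $p=1$ and meshes that are quasiuniform in each subdomain, Dryja, Galvis and Sarkis bounded the condition number of their FETI-DP method by $C(1+\log H/h)^2$, with $C$ unspecified. For such meshes and every $p$, we show that the largest eigenvalue lies between $\Gamma^2/\pi^2-C\ell$ and $4\Gamma^2/\pi^2+C\ell$. Here $\ell=1+\log(p^2H/h)$, and $\Gamma=O(\ell)$ is computed from one small matrix per subdomain corner. The constant $C$ is independent of $h$, $H$, $p$, $N$, the coefficients and the (sufficiently large) penalty. Both leading constants are optimal, and the lower one is exact if edge averages are added to the primal constraints. If moreover $H/h$ is comparable in all subdomains and the coefficient is quasi-monotone, all eigenvalues of the original method satisfy $\sqrt{\lambda_k}=s_k\ell+O(1)$, where the $s_k$ come from a one-dimensional problem. Without quasiuniformity, the bound $C\ell^2$ still holds, with $h$ the mesh size at the subdomain corners.

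## 1 Introduction

We study the iterative solution of a scalar elliptic Dirichlet problem on a polygon $\Omega$. The polygon is split into geometrically conforming, shape regular polygonal subdomains $\Omega_i$ of diameter $H_i$, and the coefficient is constant in each of them. The problem is discretized by the symmetric interior penalty discontinuous Galerkin (DG) method of degree $p$, with a sufficiently large penalty, on a conforming shape regular triangulation. For $p=1$ and quasiuniform subdomain meshes of size $h_i$, Dryja, Galvis and Sarkis [16], building on [15], constructed a FETI-DP operator $F$ and a Dirichlet preconditioner $M^{-1}$. Their main theorem is
$$
\langle M\lambda,\lambda\rangle\le\langle F\lambda,\lambda\rangle\le C\bigl(1+\max_i\log (H_i/h_i)\bigr)^2\langle M\lambda,\lambda\rangle. \tag{1}
$$
The best possible factor on the right is the largest eigenvalue $\lambda_1$ of $M^{-1}F$. Our goal is to find its leading term, for the same algorithm and for every $p$.

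To each subdomain corner $V$ we attach the length $\ell_V=1+\log(p^2H_V/h_V)$, where $H_V$ and $h_V$ are the subdomain and mesh sizes at $V$. We also attach the norm $\gamma_V$ of a small matrix built from the angles, coefficients and scaling weights at $V$. Put $\ell=\max\ell_V$ and $\Gamma=\max\gamma_V\ell_V$. For quasiuniform or algebraically graded subdomain meshes we prove the following.

- For all coefficients, $\Gamma^2/\pi^2-C\ell\le\lambda_1\le4\Gamma^2/\pi^2+C\ell$, and neither leading constant can be improved. With edge averages as additional constraints, $\lambda_1=\Gamma^2/\pi^2+O(\ell)$.
- Suppose the ratios $H_V/h_V$ are comparable and the coefficient is quasi-monotone. Then, with corner constraints, $\sqrt{\lambda_k}=s_k\ell+O(1)$ uniformly in $k$, where $s_k$ does not depend on the mesh, the degree or the penalty. For fixed $N$ and tolerance, conjugate gradients in exact arithmetic therefore needs $O(\sqrt\ell)$ steps, whereas (1) gives $O(\ell)$.

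On quasiuniform subdomain meshes with the usual $\rho$-scaling, the condition number $\kappa$ equals $\lambda_1+O(1)$. For the Laplacian on $m\times m$ squares, $\kappa/\ell^2$ then converges as $\ell\to\infty$, and the limit tends to $16/\pi^4$ as $m\to\infty$. On arbitrary shape regular meshes we obtain $\kappa\le C\ell^2$, so refinement away from the corners does not affect the bound. Three dimensions and nonmatching meshes are not treated.

Estimates of the form (1) for FETI-DP go back to Mandel and Tezaur [22]; see also [27]. For BDDC and DG methods they were proved by Diosady and Darmofal [14], and for hybrid methods of fixed degree on polytopal meshes in [5]. Bounds that are polylogarithmic in the degree are known for spectral DG elements [12], hybrid DG methods [25], Nitsche coupling [1] and virtual elements [6]. The isogeometric bound in [24] has an additional factor $p$. The constants in all these results are unspecified.

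The closest results in the opposite direction are due to Brenner and Sung [10] and Brenner [9], who showed for conforming model problems that the order $\log^2(H/h)$ is attained. Brown, He and MacLachlan [11] computed BDDC condition numbers on periodic grids by local Fourier analysis. We know of no earlier proof of the leading constant, even for conforming elements.

The argument is as follows. In the logarithmic polar coordinates used in the theory of corner singularities [18], a corner of a subdomain becomes a strip of length $\ell_V$. The large eigenvalues come from functions that are nearly constant across these strips. The problem therefore reduces to one on a metric graph, much as for thin domains [20]. To keep exact constants in the DG energy we test with rotated gradients of continuous functions, in the spirit of Prager and Synge [23].

Section 2 formulates the differential and discrete problems, and Section 3 the Schur complements. Section 4 describes the FETI-DP method and states the main results, Theorems 1–3. Section 5 develops the technical tools and proves the main lemmas. Section 6 evaluates the constants for square subdomains. Two polynomial lemmas are proved in Appendices A and B.

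## 2 Differential and discrete problems

### 2.1 Differential problem

Let $\Omega\subset\mathbb R^2$ be a connected Lipschitz polygon, partitioned into simple polygons $\Omega_1,\dots,\Omega_N$, $N\ge2$. Given constants $\rho_i>0$ and $f_0\in L^2(\Omega)$, we seek $u\in H^1_0(\Omega)$ with
$$
\sum_i\rho_i\int_{\Omega_i}\nabla u\cdot\nabla v=\int_\Omega f_0v\qquad\text{for all }v\in H_0^1(\Omega).
$$

One number $c_0\in(0,1)$ quantifies the regularity assumptions. Each $\partial\Omega_i$ consists of at most $1/c_0$ segments, of length at least $c_0H_i$. Nonadjacent segments are at distance at least $c_0H_i$, and the interior angles lie in $[c_0,2\pi-c_0]$. Unless stated otherwise, the constants in $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $c_0$.

At least two vertices of $\Omega_i$ are designated as *corners*. They divide $\partial\Omega_i$ into *edges*, which need not be straight. An edge is either a *boundary edge*, contained in $\partial\Omega$, or an *interface edge* $E_{ij}$, which is also an edge of $\Omega_j$ and satisfies $\bar E_{ij}=\partial\Omega_i\cap\partial\Omega_j$.

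A corner $V$ is a corner of every subdomain that touches it. The indices of these subdomains form the set $I_V$, and $\omega_{iV}$ is the angle of $\Omega_i$ at $V$. We call the pair $(i,V)$ *clamped* if a boundary edge of $\Omega_i$ ends at $V$, and *free* otherwise. A corner lies on $\partial\Omega$ exactly when it belongs to a clamped pair.

### 2.2 Discrete problem

Take a conforming triangulation of $\Omega$ with all angles at least $c_0$, in which each subdomain is a union of triangles and each corner is a node. Triangles and their sides are denoted by $K$ and $e$, with diameters $h_K$ and $h_e$. Quasiuniformity is not assumed.

Let $X_i$ be the space of discontinuous piecewise polynomials of degree $p\ge1$ on $\Omega_i$, and let $\mathbf X_i$ be the space of piecewise polynomial vector fields of degree $p-1$. As in [16], an element of the local space $W_i$ is a pair $u=(u^{\rm in},u^{\rm out})$. Here $u^{\rm in}\in X_i$, while $u^{\rm out}$ is the trace of a function of $X_j$ on each $E_{ij}$ and is zero on boundary edges.

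Put $\hat u=\frac12(u^{\rm in}+u^{\rm out})$ on interface edges and $\hat u=0$ on boundary edges. Write $\nabla_hu$ and $[u]$ for the broken gradient and the vector jump of $u^{\rm in}$, and $\{\cdot\}$ for the average across a side. With $(\cdot,\cdot)$ the $L^2(\Omega_i)$ product, define the lifting $\mathcal L_iu\in\mathbf X_i$, cf. [2], and the penalty form by
$$
(\mathcal L_iu,\mathbf q)=-\sum_{e\not\subset\partial\Omega_i}\int_e\{\mathbf q\}\cdot[u]+\int_{\partial\Omega_i}(\hat u-u^{\rm in})\,\mathbf q\cdot\mathbf n\qquad(\mathbf q\in\mathbf X_i),
$$
$$
J_i(u,v)=\sum_{e\not\subset\partial\Omega_i}\frac{p^2}{h_e}\int_e[u]\cdot[v]+\sum_{e\subset\partial\Omega_i}\frac{p^2}{l_eh_e}\int_e(u^{\rm in}-u^{\rm out})(v^{\rm in}-v^{\rm out}).
$$
The sums run over sides in $\bar\Omega_i$, with $l_e=2$ on interface edges and $l_e=1$ on boundary edges. The local form is $a_i'=\rho_i\langle\cdot,\cdot\rangle_i$, where
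$$
\langle u,v\rangle_i=(\nabla_hu,\nabla_hv)+(\mathcal L_iu,\nabla_hv)+(\nabla_hu,\mathcal L_iv)+\delta J_i(u,v). \tag{2}
$$
For $p=1$ this is the form of [16]. The discrete problem is the Galerkin problem for $\sum_ia_i'$ on those elements of $W=\prod_iW_i$ whose outer layers equal the traces of the neighbors.

The inverse trace inequality gives $\|\mathcal L_iu\|^2\le C_LJ_i(u,u)$ with $C_L=C_L(c_0)$. We assume throughout that $\delta\ge\max(1,2C_L)$.

Let $X_i^c$ consist of the continuous functions in $X_i$, and let $W_i^c$ consist of those that vanish on the boundary edges. We embed $W_i^c$ in $W_i$ by setting $u^{\rm out}=u^{\rm in}$. Put $G_i=\nabla_h+\mathcal L_i$, $|u|_i^2=\langle u,u\rangle_i$ and $\nabla^\perp=(-\partial_2,\partial_1)$.

**Lemma 1.** *For $u\in W_i$, $z\in W_i^c$ and $\psi\in X_i^c$,*
$$
\|G_iu\|\le|u|_i,\qquad |u|_i^2\asymp\|\nabla_hu\|^2+\delta J_i(u,u),\qquad\langle z,u\rangle_i=(\nabla z,G_iu), \tag{3}
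$$
$$
(G_iu,\nabla^\perp\psi)=\int_{\partial\Omega_i}\hat u\,\nabla^\perp\psi\cdot\mathbf n. \tag{4}
$$

*Proof.* The form (2) equals $(G_iu,G_iv)+\delta J_i(u,v)-(\mathcal L_iu,\mathcal L_iv)$, which gives (3). The field $\nabla^\perp\psi\in\mathbf X_i$ is divergence free and has continuous normal components. Integration by parts on each triangle gives (4). ∎

## 3 Schur complements and discrete harmonic extensions

The *interface values* of $u\in W_i$ are the traces of $u^{\rm in}$ and $u^{\rm out}$ on the interface edges. Eliminating all other unknowns gives the Schur complement $S_i'$, characterized by
$$
\|g\|_{S_i'}^2=\min\{\rho_i|u|_i^2:\ u\in W_i\text{ has interface values }g\}. \tag{5}
$$
The minimizer is the discrete harmonic extension of $g$, and we identify $g$ with it. Traces of $X_i$ prescribed separately on the interface edges are compatible if they vanish at the corners, because two sides of one triangle that lie on different edges meet at a corner. On $W$ we write
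$$
\|u\|^2=\sum_i\rho_i|u_i|_i^2,\qquad\|g\|_{S'}^2=\sum_i\|g_i\|_{S_i'}^2.
$$

## 4 FETI-DP with corner constraints

On $E_{ij}$ the jump of $u\in W$ has two layers,
$$
Bu=(u_i^{\rm in}-u_j^{\rm out},\ u_j^{\rm in}-u_i^{\rm out}). \tag{6}
$$
We consider two subspaces $\tilde W\subset W$.

- **Method C**, the method of [16]: both layers of $Bu$ vanish at the endpoints of every interface edge. Endpoint values are limits along the edge.
- **Method E**: in addition, both layers have mean zero on every interface edge.

In both cases $\|\cdot\|$ is a norm on $\tilde W$. The multipliers act on $B\tilde W$, which we assume nontrivial, and the FETI-DP operator is given by
$$
\langle F\lambda,\lambda\rangle=\sup_{0\ne u\in\tilde W}\frac{\langle\lambda,Bu\rangle^2}{\|u\|^2},\qquad\text{so that}\qquad\langle F^{-1}g,g\rangle=\min_{u\in\tilde W,\ Bu=g}\|u\|^2. \tag{7}
$$

### 4.1 Dirichlet preconditioner

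For $\beta\ge1/2$ let $d_{ij}=\rho_j^\beta/(\rho_i^\beta+\rho_j^\beta)$. Then
$$
d_{ij}+d_{ji}=1,\qquad\rho_id_{ij}^2\le\min(\rho_i,\rho_j). \tag{8}
$$
For $u\in\tilde W$ define $Pu$ on $E_{ij}$ by
$$
(Pu)_i^{\rm in}=d_{ij}(u_i^{\rm in}-u_j^{\rm out}),\qquad(Pu)_i^{\rm out}=d_{ij}(u_i^{\rm out}-u_j^{\rm in}). \tag{9}
$$
This depends only on $Bu$, and $BPu=Bu$. The preconditioner is given by $\langle M^{-1}Bu,Bu\rangle=\|Pu\|_{S'}^2$. For Method C and $p=1$, $F$ and $M^{-1}$ are the operators in (1).

Let $\lambda_1\ge\lambda_2\ge\dots\ge\lambda_{\min}$ be the eigenvalues of $M^{-1}F$, and let $\kappa=\lambda_1/\lambda_{\min}$. By (7), the $\sqrt{\lambda_k}$ are the nonzero singular values of $P$ on $\tilde W$. Also $\lambda_{\min}\ge1$, since $BPu=Bu$. We set $\lambda_k=0$ for $k>\dim B\tilde W$.

### 4.2 The corner problem

Let $H_V=\min_{i\in I_V}H_i$, and let $h_V$ be the smallest diameter of a triangle at $V$. Fix numbers $\ell_V\ge1$ with
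$$
|\ell_V-\log(p^2H_V/h_V)|\le1/c_0.
$$
This freedom allows a common value when the ratios $H_V/h_V$ are comparable.

Let $\Xi_V$ be the space of vectors $(\xi_i)_{i\in I_V}$ that vanish for clamped pairs, with norm $|\xi|_V^2=\sum_i\rho_i\omega_{iV}\xi_i^2$. Let $i^-$ and $i^+$ be the neighbors that precede and follow $i$ counterclockwise around $V$. Define $A_V:\Xi_V\to\mathbb R^{I_V}$ by
$$
(A_V\xi)_i=\Bigl(\frac{\rho_i}{\omega_{iV}}\Bigr)^{1/2}\bigl[d_{ii^+}(\xi_i-\xi_{i^+})-d_{ii^-}(\xi_i-\xi_{i^-})\bigr], \tag{10}
$$
omitting any term that corresponds to a boundary edge. Let $\gamma_V$ be the norm of $A_V$ and $A_V^*$ its adjoint, where $\mathbb R^{I_V}$ has the Euclidean norm. Put
$$
\ell=\max_V\ell_V,\qquad\Gamma=\max_V\gamma_V\ell_V,\qquad\Lambda=1+\max_{V,\ i\in I_V}\ \sum_{K\subset\bar\Omega_i,\ V\notin K}\Bigl(\frac{h_K}{\operatorname{dist}(V,K)}\Bigr)^4. \tag{11}
$$

For the triangles in this sum, shape regularity gives $\operatorname{dist}(V,K)\gtrsim\max(h_K,h_V)$. Each term is thus comparable to $\int_Kh_K^2|x-V|^{-4}\,dx$, and $\Lambda\lesssim\ell$ always holds. If $h_K\le c\,h_V^{1-\mu}\operatorname{dist}(V,K)^\mu$ for some $0\le\mu<1$, then $\Lambda$ is bounded in terms of $c_0$, $c$ and $\mu$. This covers quasiuniform and algebraically graded subdomain meshes.

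Let $\mathbb Y$ be the space of families $y=(y_{iV})$, with $y_{iV}\in H^1(0,\ell_V)$, such that

- $y_{iV}=0$ for clamped pairs;
- $y_{iV}(0)$ is the same for all $i\in I_V$;
- $y_{iV}(\ell_V)$ is the same for all corners $V$ of $\Omega_i$.

Its norm is $\|y\|^2=\sum\rho_i\omega_{iV}\|y_{iV}'\|_{L^2}^2$. Write $y_V=(y_{iV})_{i\in I_V}$ and define
$$
\mathcal A:\mathbb Y\to\mathbb L=\prod_VL^2(0,\ell_V;\mathbb R^{I_V}),\qquad(\mathcal Ay)_V=A_Vy_V.
$$
Let $s_1\ge s_2\ge\dots$ be the singular values of $\mathcal A$ when all lengths are replaced by $1$. They depend only on the adjacency and angles of the subdomains, the coefficients and $\beta$. If all $\ell_V$ equal $\ell$, the singular values of $\mathcal A$ are $s_k\ell$.

**Lemma 2.** *Let $\omega=\min\omega_{iV}$, $\gamma=\max\gamma_V$ and $n=\sum_V\#I_V\lesssim N$. Then $\gamma\le4/\omega$, and $\gamma\le1/\omega$ if $\beta=1$. Moreover, $s_{kn+1}\le2\gamma/((2k+1)\pi)$ for $k\ge0$.*

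*Proof.* By (8), summing over the interface edges at $V$,
$$
|A_V\xi|^2\le\frac4\omega\sum_{E_{ij}}\min(\rho_i,\rho_j)(\xi_i-\xi_j)^2\le\frac{16}{\omega^2}|\xi|_V^2.
$$
Now let $\beta=1$. The bracket in (10) equals $x_{ii^+}-x_{ii^-}$, where $x_{ij}=d_{ij}(\xi_i-\xi_j)-\xi_i/2$ and $x=0$ on boundary edges. Since $\rho_id_{ij}=\rho_jd_{ji}$, expansion gives $\rho_ix_{ij}^2+\rho_jx_{ji}^2=\frac14(\rho_i\xi_i^2+\rho_j\xi_j^2)$. Hence $|A_V\xi|^2\le\omega^{-1}\sum\rho_i\xi_i^2\le\omega^{-2}|\xi|_V^2$.

Finally, $A_Vy_V(0)=0$ for $y\in\mathbb Y$, so $\|\mathcal Ay\|^2\le\gamma^2\sum\rho_i\omega_{iV}\|y_{iV}-y_{iV}(0)\|_{L^2}^2$. Require each $y_{iV}-y_{iV}(0)$ to be orthogonal on $(0,1)$ to $\sin((l+\frac12)\pi t)$ for $0\le l<k$. These are at most $kn$ conditions, and the min-max principle gives the last claim. ∎

We also need a measure of quasi-monotonicity, a notion taken from [17]. A *chain* at $V$ is a sequence of distinct indices in $I_V$ in which consecutive subdomains share an edge ending at $V$. For $V\in\Omega$, fix an index $i_V\in I_V$ with the largest coefficient. Let $Q\ge1$ be the least number such that, for every $V$ and $i\in I_V$, there is a chain that

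- starts at $i$ and has all its coefficients at least $\rho_i/Q$, and
- ends at $i_V$ if $V\in\Omega$, and at a clamped index if $V\in\partial\Omega$.

Quasi-monotonicity means $Q=1$. It holds for all coefficients if at most three subdomains meet at each interior corner and at most two at each boundary corner.

### 4.3 Main results

All results below assume the setting of Section 2.

**Theorem 1.** *For Method C,*
$$
\frac{\Gamma^2}{\pi^2}-C\Lambda\ell\le\lambda_1\le\frac{4\Gamma^2}{\pi^2}+C\Lambda\ell, \tag{12}
$$
*and for Method E,*
$$
\Bigl|\lambda_1-\frac{\Gamma^2}{\pi^2}\Bigr|\le C\Lambda\ell. \tag{13}
$$
*The constant $C$ depends only on $c_0$. In particular, $\kappa\le C\ell^2$ for both methods, and $\kappa\le(2\ell/(\pi\omega))^2+C\Lambda\ell$ if $\beta=1$.*

**Theorem 2.** *Suppose that $\ell_V=\ell$ for all corners. Then, for Method C and all $k\ge1$,*
$$
\bigl|\sqrt{\lambda_k}-s_k\ell\bigr|\le CQ\Lambda. \tag{14}
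$$

**Theorem 3.** *Suppose that the mesh is quasiuniform in each subdomain, and that $\beta=1$ or the coefficient is constant. Then $\lambda_1-C\le\kappa\le\lambda_1$ for both methods, where $C$ also depends on the quasiuniformity constant.*

The theorems follow from three lemmas, which are proved in Section 5. The first two concern a linear map $T:\tilde W\to\mathbb L$ constructed there.

**Lemma 3.** *For $u\in\tilde W$, $\bigl|\,\|Pu\|_{S'}-\|Tu\|\,\bigr|\lesssim\Lambda\|u\|$.*

**Lemma 4.** *(a) The estimates (12) and (13) hold with $\|T\|^2$ in place of $\lambda_1$.*

*(b) In the setting of Theorem 2, $\bigl|\,\|T^*f\|-\|\mathcal A^*f\|\,\bigr|\lesssim Q\Lambda\|f\|$ for all $f\in\mathbb L$.*

**Lemma 5.** *Suppose that $\rho_id_{ij}=\rho_jd_{ji}$ for some interface edge $E_{ij}$. Let $h$ be the largest triangle diameter in $\Omega_i\cup\Omega_j$. Then $1/\lambda_{\min}\ge1-Ch/(pH_i)$.*

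*Proof of Theorems 1–3.* By Lemma 3 and the min-max principle, $\sqrt{\lambda_k}$ differs from the $k$th singular value of $T$ by $O(\Lambda)$. Since $\Gamma,\Lambda\lesssim\ell$, Lemma 4(a) gives $\|T\|\lesssim\ell$. Hence $|\lambda_1-\|T\|^2|\lesssim\Lambda\ell$, and Theorem 1 follows from Lemmas 4(a) and 2.

Lemma 4(b) and the min-max principle for the adjoints give Theorem 2.

For Theorem 3, apply Lemma 5 to a subdomain that has a corner with $\ell_V=\ell$. Then $h/(pH_i)\le Ce^{-\ell/2}$, so $\kappa\ge\lambda_1-C\ell^2e^{-\ell/2}$. ∎

**Corollary 1.** *In the setting of Theorem 2, let $0<\epsilon<1$ and $\tau=\log(2/\epsilon)$. In exact arithmetic, the preconditioned conjugate gradient method reduces the energy norm of the error by the factor $\epsilon$ within $C(\sqrt{N\ell\tau}+Q\Lambda\tau)$ steps.*

*Proof.* We use the standard treatment of outlying eigenvalues [3]. Multiply the Chebyshev polynomial for $[1,\lambda_{kn+1}]$ by $\prod_{l\le kn}(1-x/\lambda_l)$, which is bounded by one on that interval. This shows that $kn+1+\frac12\tau\sqrt{\lambda_{kn+1}}$ steps suffice; if $\lambda_{kn+1}=0$, the same follows from finite termination. By (14) and Lemma 2, $\sqrt{\lambda_{kn+1}}\lesssim\ell/(k+1)+Q\Lambda$. Take $k=\lfloor\sqrt{\ell\tau/n}\rfloor$. ∎

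## 5 Conforming approximations and corner profiles

### 5.1 Polynomial tools

Let $\hat K$ be an equilateral reference triangle, let $I=(0,1)$, and let $\mathbb P_p$ denote the polynomials of degree at most $p$. We use four known facts, with constants independent of $p$.

**(P1)** [26] For $q\in\mathbb P_p(I)$, $\|q'\|_{L^2}\lesssim p^2\|q\|_{L^2}$ and $\|q\|_{L^\infty}\lesssim p\|q\|_{L^2}$. For $q\in\mathbb P_p(\hat K)$, $\|\nabla q\|_{L^\infty}\lesssim p^2\|q\|_{L^\infty}$.

**(P2)** [4] A continuous function $g$ on $\partial\hat K$ that lies in $\mathbb P_p$ on each side has an extension $q\in\mathbb P_p(\hat K)$ with $\|q\|_{H^1}\lesssim\|g\|_{H^{1/2}(\partial\hat K)}$.

**(P3)** [13] There is a bounded linear map $\mathcal R:L^2(\hat K)^2\to H^1(\hat K)$ such that $\nabla\mathcal R\nabla w=\nabla w$ for $w\in H^1(\hat K)$, and $\mathcal R\,\mathbb P_{p-1}^2\subset\mathbb P_p$ for all $p$.

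**(P4)** [8] Let $\varphi_a$ be the barycentric coordinates and $\partial_{ab}$ the derivative along the side $ab$. For $w\in H^1(\hat K)$,
$$
\min_{q\in\mathbb P_{p-1}}\|w-q\|_{L^2}^2\lesssim p^{-2}\sum_{a<b}\int_{\hat K}\varphi_a\varphi_b|\partial_{ab}w|^2.
$$

Below, $\varphi_a$ also denotes the hat function of a mesh node $a$. For a function on $\partial\Omega_i$, or on one edge, put $\|g\|_*^2=\sum_ep^2h_e^{-1}\|g\|_{L^2(e)}^2$. By (P1), this norm controls point values.

The next two lemmas are of a known type and are proved in the appendices. For Lemma 6(a), compare [19]. Lemma 7 is a degree-robust form of the equivalence of local and global approximation [28, 29].

**Lemma 6.** *(a) There is a linear projection $u\mapsto u^c$ from $W_i$ onto $W_i^c$ with*
$$
\|\nabla u^c\|^2+\delta\|u^{\rm in}-u^c\|_*^2+\delta\|u^{\rm out}-u^c\|_*^2\lesssim|u|_i^2.
$$

*(b) All interface values $g$ satisfy $\|g\|_{S_i'}^2\lesssim\rho_i\delta(\|g^{\rm in}\|_*^2+\|g^{\rm out}\|_*^2)$.*

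*(c) For each node $a$ there is $\chi_a\in X_i^c$, equal to $1$ at $a$ and $0$ at the other nodes, with $\|\nabla\chi_a\|+\|\chi_a\|_*\lesssim1$.*

*(d) If $w\in H^1(K)$ has a trace in $\mathbb P_p$ on a side $e$, its tangential derivative satisfies $h_ep^{-2}\|\partial_sw\|_{L^2(e)}^2\lesssim\|\nabla w\|_{L^2(K)}^2$.*

**Lemma 7.** *Let $D$ be a simple polygon that is a union of triangles, and let $\Sigma$ be a possibly empty set of sides on $\partial D$. Let $w\in H^1(D)$ have a trace in $\mathbb P_p$ on each side in $\Sigma$. Let $\varepsilon(w)$ be the $L^2(D)$ distance from $\nabla w$ to the piecewise polynomial fields of degree $p-1$. Then there is a continuous piecewise polynomial $w_h$ of degree $p$, depending linearly on $w$, such that $w_h=w$ on $\Sigma$ and*
$$
\sum_K\bigl(\|\nabla(w-w_h)\|_{L^2(K)}^2+h_K^{-2}\|w-w_h\|_{L^2(K)}^2\bigr)\lesssim\varepsilon(w)^2.
$$

### 5.2 Profiles

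Put $R_V=cH_V$ and $r_V=R_Ve^{-\ell_V}\asymp h_V/p^2$. Choose $c=c(c_0)$ so small that, for each $i$,

- the sets $\bar\Omega_i\cap B(V,2R_V)$, for the corners $V$ of $\Omega_i$, are disjoint circular sectors;
- $\Omega_i\cap B(V,p^2r_V)$ is covered by triangles with vertex $V$.

By the *sector at $V$* we mean $\Omega_i\cap B(V,R_V)$. There we use $r=|x-V|$, the coordinate $t=\log(r/r_V)\in(-\infty,\ell_V)$, and the counterclockwise angle $\theta\in(0,\omega_{iV})$. The coordinates $(t,\theta)$ preserve the Dirichlet integral, and $\nabla^\perp t=\nabla\theta$, $\nabla^\perp\theta=-\nabla t$. Shape regularity gives
$$
r\gtrsim h_K/p^2\quad\text{at all points of }K\text{ with }t\ge0. \tag{15}
$$

For $w\in H^1(\Omega_i)$, let $\bar w_V(t)$ be its mean over $\theta$, and let $\operatorname{av}_Ew$ be its mean over an edge $E$. The one-dimensional Poincaré inequality in $\theta$ gives
$$
\|\bar w_V'\|_{L^2(-\infty,\ell_V)}+\sup_{0\le\theta\le\omega_{iV}}\|w(\cdot,\theta)-\bar w_V\|_{L^2(-\infty,\ell_V)}\lesssim\|\nabla w\|. \tag{16}
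$$
The trace and Poincaré inequalities on $\Omega_i$ give
$$
|\bar w_V(\ell_V)-\operatorname{av}_Ew|+H_i^{-1}\|w-\bar w_V(\ell_V)\|_{L^2(\Omega_i)}\lesssim\|\nabla w\|. \tag{17}
$$
For $w\in X_i^c$ and any bounded vector field $\mathbf g$, we also have
$$
|w(V)-\bar w_V(0)|\lesssim r_V\max_{K\ni V}\|\mathbf g\|_{L^\infty(K)}+\|\nabla w-\mathbf g\|. \tag{18}
$$
Indeed, let $m$ be the maximum of $|\nabla w|$ on the triangles at $V$. The left side is at most $r_Vm$. By (P1), $|\nabla w|\ge m/2$ on a set of area $\asymp r_V^2$. Taking $L^2$ norms over this set proves (18).

The *profile* of $u\in W_i$ at $V$ is the following function $U_{iV}$ on $(0,\ell_V)$. It is the angular mean of $u^c$ if $(i,V)$ is free, and zero if $(i,V)$ is clamped. In the clamped case $u^c$ vanishes on one side of the sector, so in both cases (16) yields
$$
\sup_\theta\|u^c(\cdot,\theta)-U_{iV}\|_{L^2(0,\ell_V)}\lesssim|u|_i. \tag{19}
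$$
For $u\in\tilde W$, let $U_V=(U_{iV})_{i\in I_V}$ be the vector of profiles of the $u_i$. We define
$$
(Tu)_V=A_VU_V.
$$

The *defects* on $W_i$ are the linear functionals
$$
U_{iV}(0)-\hat u|_E(V)\quad(E\text{ ends at }V),\qquad U_{iV}(\ell_V)-\operatorname{av}_E\hat u\quad(E\text{ any edge of }\Omega_i).
$$
Each is bounded by $C|u|_i$. To see this, replace $\hat u$ by $u^c$ using Lemma 6(a), and then apply (17), or (18) with $\mathbf g=0$. For a clamped pair, use that $u^c$ vanishes on a boundary edge ending at $V$.

### 5.3 Radial functions

Fix $i$. Let $y_i=(y_{iV})_V$ be functions in $H^2(0,\ell_V)$ with a common end value $y_{iV}(\ell_V)=c_i$. The associated *radial function* $Z\in H^1(\Omega_i)$ equals $y_{iV}(\max(t,0))$ in the sector at $V$ and $c_i$ outside the sectors. Thus $\|\nabla Z\|^2=\sum_V\omega_{iV}\|y_{iV}'\|^2$. Put
$$
\eta_i^2=\sum_V\bigl(\|y_{iV}''\|_{L^2}^2+\Lambda\|y_{iV}'\|_{L^\infty}^2\bigr).
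$$

**Lemma 8.** *(a) $\varepsilon(Z)\lesssim\eta_i$.*

*(b) Suppose that $y_{iV}=0$ for clamped pairs. Then there is $z\in W_i^c$, with profiles $U^z_{iV}$, such that for all corners $V$ and edges $E$ of $\Omega_i$ we have $z(V)=y_{iV}(0)$ and*
$$
\|\nabla(z-Z)\|+|U^z_{iV}(0)-y_{iV}(0)|+|U^z_{iV}(\ell_V)-c_i|+|\operatorname{av}_Ez-c_i|\lesssim\eta_i. \tag{20}
$$
*Moreover,*
$$
|(\nabla Z,\nabla u^c)-\langle z,u\rangle_i|\lesssim\eta_i|u|_i\qquad(u\in W_i). \tag{21}
$$

*Proof.* (a) Let $\phi_V=y_{iV}'\min(1,t,\ell_V-t)$ on $(0,\ell_V)$, extended by zero. Then $\|\phi_V-y_{iV}'\|+\|\phi_V'\|\lesssim\eta_i$. The fields $\mathbf s_V=\phi_V\nabla t$ belong to $H^1(\Omega_i)^2$ and satisfy
$$
\Bigl\|\nabla Z-\sum_V\mathbf s_V\Bigr\|\lesssim\eta_i,\qquad|\nabla\mathbf s_V|\lesssim(|\phi_V'|+|\phi_V|)r^{-2}.
$$
If $V\notin K$, approximate $\mathbf s_V$ on $K$ by a constant. The squared error is at most a constant times
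$$
\int_K|\phi_V'|^2r^{-2}\,dx+\|\phi_V\|_{L^\infty}^2\bigl(h_K/\operatorname{dist}(V,K)\bigr)^4.
$$
If $V\in K$, all the weights in (P4) are $O(r/h_K)$. The squared error is then at most a constant times
$$
\frac{h_K}{p^2}\int_Kr|\nabla\mathbf s_V|^2\,dx\lesssim\int_0^{\ell_V}(|\phi_V'|^2+|\phi_V|^2)e^{-t}\,dt.
$$
Summation proves (a).

(b) Now $Z$ vanishes on the boundary edges. Lemma 7, with $\Sigma$ the sides on those edges, gives $Z_h\in W_i^c$. We must correct its values at the free corners.

Let $w=Z_h-Z$ and $t_1=\min(\ell_V,2\log p)$. The region $t<t_1$ has radius $\asymp h_V$ and is covered by the triangles at $V$. The trace inequality and Lemma 7 therefore give $|\bar w_V(t_1)|\lesssim\eta_i$. By (16), $|\bar w_V(0)|\lesssim(1+\log p)^{1/2}\eta_i$. By (15) and (18) with $\mathbf g=\nabla Z$, the value $Z_h(V)$ differs from the angular mean of $Z_h$ at $t=0$ by $O(\eta_i)$. Hence
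$$
|Z_h(V)-y_{iV}(0)|\lesssim(1+\log p)^{1/2}\eta_i.
$$

Consider $\zeta_V=\bigl(\sum_{k=1}^p\varphi_V^k/k\bigr)/\sum_{k=1}^p(1/k)$. It equals $1$ at $V$ and vanishes on all sides not containing $V$, and
$$
h_V^{-2}\|\zeta_V\|^2\lesssim\|\nabla\zeta_V\|^2\lesssim\frac1{(1+\log p)^2}\int_0^1\min(p,1/s)^2s\,ds\lesssim\frac1{1+\log p}.
$$
Put $z=Z_h+\sum(y_{iV}(0)-Z_h(V))\zeta_V$, summing over the free corners. Then $z\in W_i^c$ has the required corner values, and $\|\nabla(z-Z)\|+H_i^{-1}\|z-Z\|\lesssim\eta_i$. The second term in (20) is bounded by (18), again with $\mathbf g=\nabla Z$. The last two are bounded by the trace inequality together with $|Z-c_i|\le\|y_{iV}'\|_{L^\infty}\log(R_V/r)$ in the sectors.

To prove (21), put $\Theta=-\sum_V\theta\,\phi_V(t)$. Then $\|\nabla^\perp\Theta-\nabla Z\|\lesssim\eta_i$, so $\varepsilon(\Theta)\lesssim\eta_i$ by (a). Let $\Theta_h\in X_i^c$ be given by Lemma 7 with $\Sigma$ empty.

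On a side $e\subset\partial\Omega_i$, $\Theta$ agrees with $\Theta_e=-\sum_V\theta_{Ve}\phi_V(t)$ for suitable constants $\theta_{Ve}\in\{0,\omega_{iV}\}$. Apply Lemma 6(d) to $\Theta_h-\Theta+\Theta_e$ on the triangle at $e$, and sum over $e$. This gives
$$
\sum_{e\subset\partial\Omega_i}h_ep^{-2}\|\partial_s\Theta_h\|_{L^2(e)}^2\lesssim\|\nabla(\Theta_h-\Theta)\|^2+\sum_V\|\phi_V'\|^2\lesssim\eta_i^2.
$$
Both $\nabla Z$ and $\nabla z$ are within $O(\eta_i)$ of $\nabla^\perp\Theta_h$. By (3) and (4),
$$
(\nabla Z,\nabla u^c)-\langle z,u\rangle_i=\int_{\partial\Omega_i}(u^c-\hat u)\,\nabla^\perp\Theta_h\cdot\mathbf n+O(\eta_i|u|_i).
$$
The integral is $O(\eta_i\|u^c-\hat u\|_*)$, and Lemma 6(a) completes the proof. ∎

The next lemma is a Cauchy–Schwarz inequality for the DG energy with leading constant one.

**Lemma 9.** *Let $y_i$ be as in Lemma 8(b), and let $b$ be a linear combination of defects with coefficient vector $\alpha_i$. Then*
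$$
\Phi_i(u)=\sum_V\omega_{iV}\int_0^{\ell_V}y_{iV}'U_{iV}'\,dt+b(u)
$$
*satisfies $|\Phi_i(u)|^2\le\bigl(\|\nabla Z\|^2+C\eta_i^2+C|\alpha_i|^2\bigr)|u|_i^2$ for all $u\in W_i$.*

*Proof.* The sum equals $(\nabla Z,\nabla u^c)$. By (21) and the bound on the defects, $\Psi=\Phi_i-\langle z,\cdot\rangle_i$ has dual norm $O(\eta_i+|\alpha_i|)$ with respect to $|\cdot|_i$. Riesz representation, modulo the null space of $|\cdot|_i$, gives
$$
\|\Phi_i\|^2=|z|_i^2+2\Psi(z)+\|\Psi\|^2=\|\nabla Z\|^2-\|\nabla(Z-z)\|^2+2b(z)+\|\Psi\|^2.
$$
By (20), $|b(z)|\lesssim|\alpha_i|\eta_i$. ∎

### 5.4 Proofs of Lemmas 3–5

We use the following fact for $x,y,a\ge0$ and $k\ge1$:
$$
|x^2-y^2|\le ka(y+a)\quad\Longrightarrow\quad|x-y|\le2ka. \tag{22}
$$
It follows from $|x-y|\le|x^2-y^2|/y$ if $y>a$, and from $|x-y|^2\le|x^2-y^2|$ otherwise.

**Proof of Lemma 3.** Fix $i$ and put $\mathcal E^2=\rho_i^{-1}\sum_j\rho_j|u_j|_j^2$, where $j$ runs over $i$ and its edge neighbors. By (8), $d_{ij}(|u_i|_i+|u_j|_j)\le2\mathcal E$.

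*Step 1: reduction to a continuous trace.* For $E=E_{ij}$, extend $u_j^c$ to $\Omega_i$ by the Sobolev extension theorem, with control of the $H^1$ seminorm. Put $g=d_{ij}(u_i^c-u_j^c)$. By Lemma 6(a), both layers of $(Pu)_i$ differ from $g$ on $E$ by $O(\delta^{-1/2}\mathcal E)$ in the norm $\|\cdot\|_*$. These layers vanish at the endpoints $V$ of $E$, so the endpoint values $g(V)$ of the trace are $O(\delta^{-1/2}\mathcal E)$.

Put $w_E=g-\sum_{V\in\partial E}g(V)\chi_V$, and put $w_E=0$ for boundary edges. Then $\|\nabla w_E\|\lesssim\mathcal E$. Let $v$ be the function on $\partial\Omega_i$ that equals $w_E$ on each edge $E$. It is continuous and piecewise polynomial, and it vanishes at the corners. With $\nu=\rho_i^{-1/2}\|(v,v)\|_{S_i'}$, Lemma 6(b) and (c) give
$$
\bigl|\rho_i^{-1/2}\|(Pu)_i\|_{S_i'}-\nu\bigr|\lesssim\mathcal E. \tag{23}
$$

Put $b_V(t)=v(t,\omega_{iV})-v(t,0)$ and $\mu^2=\sum_V\omega_{iV}^{-1}\|b_V\|_{L^2(0,\ell_V)}^2$. By (15), the norm $\|\cdot\|_*$ controls the $L^2(0,\ell_V)$ norm in the variable $t$. Together with (19), applied in $\Omega_i$ and its neighbors, this yields
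$$
\Bigl|\mu-\rho_i^{-1/2}\Bigl(\sum_V\|(A_VU_V)_i\|_{L^2}^2\Bigr)^{1/2}\Bigr|\lesssim\mathcal E. \tag{24}
$$
On a side $e\subset\partial\Omega_i$ at $V$ we have $|v|^2\le r\|\partial_sv\|_{L^2(e)}^2$. Lemma 6(d) therefore gives $\|b_V\|_{L^2(-\infty,0)}\lesssim\mathcal E$.

*Step 2: an extension of $v$.* Let $E^-$ and $E^+$ be the edges at $\theta=0$ and $\theta=\omega_{iV}$. Choose a nonnegative partition of unity $(\vartheta_E)$ on $\Omega_i$ such that

- $\vartheta_E=1$ on $E$;
- $\vartheta_{E^+}=\theta/\omega_{iV}$ and $\vartheta_{E^-}=1-\theta/\omega_{iV}$ in the sector at $V$;
- $|\nabla\vartheta_E|\lesssim1/H_i$ outside the sectors.

For example, blend the angular weights with the normalized weights $1/\operatorname{dist}(x,E)$ in $R_V<r<2R_V$. Put $w=\sum_E\vartheta_Ew_E$ and $D_V=w_{E^+}-w_{E^-}$, and let $\psi_V$ be the angular mean of $D_V/\omega_{iV}$. By (16), in $L^2(-\infty,\ell_V)$,
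$$
\|\psi_V'\|+\|\omega_{iV}\psi_V-b_V\|\lesssim\mathcal E.
$$
Consequently,
$$
\|\psi_V\|_{L^2(-\infty,0)}\lesssim\mathcal E,\qquad\|\psi_V\|_{L^\infty}^2\le2\|\psi_V\|\,\|\psi_V'\|\lesssim\mathcal E(\mu+\mathcal E).
$$

Put $\eta^2=\Lambda\mathcal E(\mu+\mathcal E)$. Let $\mathbf s=\psi_V\nabla\theta$ where $0<t<\ell_V$, and $\mathbf s=0$ elsewhere. We claim that
$$
\|\nabla w-\mathbf s\|\lesssim\eta. \tag{25}
$$
The term $\sum\vartheta_E\nabla w_E$ is $O(\mathcal E)$ in $L^2$. In a sector, the remaining term $\sum w_E\nabla\vartheta_E$ equals $D_V\nabla\theta/\omega_{iV}$. By (16) and the bound on $(-\infty,0)$, this is within $O(\mathcal E)$ of $\mathbf s$. Outside the sectors, write the remaining term as $\sum(w_E-w_{E_0})\nabla\vartheta_E$ for a fixed edge $E_0$. Each $w_E-w_{E_0}$ is a sum of functions $\pm D_V$, and (17) gives $H_i^{-1}\|D_V\|\lesssim|\psi_V(\ell_V)|+\mathcal E$. This proves (25). In particular, $w\in H^1(\Omega_i)$, and its trace is $v$.

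*Step 3: the energy of $v$.* We have $\mathbf s=\nabla^\perp Z$, where $Z$ is a radial function with $y_{iV}'=\psi_V$. Lemmas 8(a) and 7 give $Z_h\in X_i^c$ with $\|\nabla^\perp Z_h-\mathbf s\|\lesssim\eta$. By (25), $\varepsilon(w)\lesssim\eta$. Lemma 7 then gives $w_h\in W_i^c$ with trace $v$ and $\|\nabla w_h-\mathbf s\|\lesssim\eta$.

The Cauchy–Schwarz inequality in $\theta$ gives $\|\nabla w_h\|^2\ge\mu^2$. On the other hand,
$$
\|\nabla w_h\|^2=\sum_V\int_0^{\ell_V}(2\psi_Vb_V-\omega_{iV}\psi_V^2)\,dt+\|\nabla w_h-\mathbf s\|^2\le\mu^2+C\eta^2.
$$
Let $x\in W_i$ have interface values $(v,v)$. By (4), $(G_ix,\nabla^\perp Z_h)=(\nabla w_h,\nabla^\perp Z_h)$. Hence, by (3),
$$
|x|_i^2\ge2(G_ix,\nabla^\perp Z_h)-\|\nabla^\perp Z_h\|^2=\|\nabla w_h\|^2-\|\nabla w_h-\nabla^\perp Z_h\|^2\ge\mu^2-C\eta^2.
$$
By (5), $|\nu^2-\mu^2|\lesssim\eta^2$, so (22) gives $|\nu-\mu|\lesssim\Lambda\mathcal E$. Combine this with (23) and (24), multiply by $\rho_i^{1/2}$, and take the Euclidean norm over $i$. The numbers $\rho_i\mathcal E^2$ sum to $O(\|u\|^2)$, which proves the lemma. ∎

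**Proof of Lemma 4.** For a family $y=(y_{iV})$, write $\eta^2=\sum_i\rho_i\eta_i^2$. If $(f,Tu)=\sum_i\rho_i\Phi_i(u_i)$ on $\tilde W$, with $\Phi_i$ as in Lemma 9, then
$$
\|T^*f\|^2\le\sum_{i,V}\rho_i\omega_{iV}\|y_{iV}'\|^2+C\eta^2+C\sum_i\rho_i|\alpha_i|^2. \tag{26}
$$

*Step 1: the upper bounds in (a).* Given $f\in\mathbb L$, choose $g_V$ with $g_V'=-f_V$. Normalize it by $g_V(\ell_V)=0$ for Method C and by $\int g_V=0$ for Method E. The sharp one-dimensional Poincaré inequalities give
$$
\|g_V\|\le\frac{2\ell_V}\pi\|f_V\|\quad\text{(Method C)},\qquad\|g_V\|\le\frac{\ell_V}\pi\|f_V\|\quad\text{(Method E)}.
$$
In both cases $\|g_V\|_{L^\infty}^2\le\ell\|f_V\|^2$. Define $y_V$ by $y_V'=A_V^*g_V$ and $y_V(\ell_V)=0$. Integration by parts gives
$$
(f,Tu)=\sum_{i,V}\rho_i\omega_{iV}\int_0^{\ell_V}y_{iV}'U_{iV}'\,dt-\sum_V\bigl[g_V\cdot A_VU_V\bigr]_0^{\ell_V}.
$$

By (8) and (10), $g_V\cdot A_VU_V=\sum_{E_{ij}}q_{ij}(U_{iV}-U_{jV})$, with $q_{ij}^2\lesssim\min(\rho_i,\rho_j)|g_V|^2$. The corner constraints give $\hat u_i=\hat u_j$ at the endpoints of $E_{ij}$. So $U_{iV}(0)-U_{jV}(0)$ is a defect of $u_i$ minus a defect of $u_j$. For Method E the same holds at $t=\ell_V$, because $\hat u_i$ and $\hat u_j$ have equal means on $E_{ij}$. For Method C there is no term at $t=\ell_V$.

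Thus (26) applies, with $\sum\rho_i|\alpha_i|^2\lesssim\ell\|f\|^2$ and $\eta^2\lesssim\Lambda\ell\|f\|^2$. Its first term is at most $\sum_V\gamma_V^2\|g_V\|^2$. This proves both upper bounds.

*Step 2: a lower estimate.* Suppose that $y\in\mathbb Y$ and $f\in\mathbb L$ satisfy
$$
-y_V''=A_V^*f_V\ \text{ for all }V,\qquad(f,\mathcal Ay)=\|y\|^2. \tag{27}
$$
We show that, for Method C,
$$
\|T^*f\|^2\ge\|y\|^2-C\eta^2. \tag{28}
$$
Let $Z_i$ and $z_i$ be given by Lemma 8(b). The corner values $z_i(V)$ do not depend on $i$, so $z=(z_i)\in\tilde W$. By (27), integration by parts and (20),
$$
\begin{aligned}
(f,Tz)&=\|y\|^2-\sum\rho_i\omega_{iV}\int y_{iV}''(U^z_{iV}-y_{iV})\\
&=\sum\rho_i\omega_{iV}\int y_{iV}'(U^z_{iV})'+O(\eta^2)=\sum_i\rho_i(\nabla Z_i,\nabla z_i)+O(\eta^2).
\end{aligned}
$$
Therefore
$$
\|T^*f\|^2\ge2(f,Tz)-\|z\|^2=\|y\|^2-\sum_i\rho_i\|\nabla(Z_i-z_i)\|^2+O(\eta^2),
$$
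which gives (28).

If all the end values $c_i$ vanish, (28) also holds for Method E. For an interface edge $E$ of $\Omega_i$, take $\pi_E\in W_i^c$ that vanishes on the other edges and satisfies $\operatorname{av}_E\pi_E=1$ and $\|\nabla\pi_E\|\lesssim1$. There are three cases.

- If $E$ has an interior node, shape regularity provides one at distance $\gtrsim H_i$ from both ends. Normalize the piecewise linear interpolant of $\operatorname{dist}(\cdot,\partial\Omega_i\setminus E)$.
- If $E$ is a single side and $p\ge2$, normalize the product of its two hat functions.
- If $E$ is a single side and $p=1$, then $z_i=z_j$ on $E$ already, and $E$ is skipped.

Replace $z_i$ by $z_i-\sum_E(\operatorname{av}_Ez_i)\pi_E$. This enforces the edge constraints and keeps the corner values. By (17) and (18), it also preserves (20). These are the only properties of $z$ used above.

*Step 3: the lower bounds in (a).* We may assume $\Gamma>0$. Choose $V$ with $\gamma_V\ell_V=\Gamma$, and a unit vector $\xi\in\Xi_V$ with $A_V^*A_V\xi=\gamma_V^2\xi$. Let $y_V=\xi\sin(\pi t/\ell_V)$, let $y$ vanish at the other corners, and put $f=(\pi/\Gamma)^2\mathcal Ay$. Then (27) holds, all $c_i$ vanish, and
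$$
\|y\|^2=\frac{\pi^2}{2\ell_V}=\frac{\Gamma^2}{\pi^2}\|f\|^2,\qquad\eta^2\lesssim\frac\Lambda{\ell_V^2}.
$$
By (28), $\|T\|^2\ge\pi^{-2}\Gamma^2(1-C\Lambda/\ell_V)\ge\pi^{-2}\Gamma^2-C\Lambda\ell$ for both methods.

*Step 4: part (b).* Let $y=\mathcal A^*f$. Then (27) holds, together with the natural boundary conditions
$$
\sum_{i\in I_V}\rho_i\omega_{iV}y_{iV}'(0)=0\quad(V\in\Omega),\qquad\sum_V\omega_{iV}y_{iV}'(\ell)=0\quad(\Omega_i\text{ has no boundary edge}).
$$
Integration by parts gives
$$
(f,Tu)=\sum_{i,V}\rho_i\omega_{iV}\Bigl(\int_0^\ell y_{iV}'U_{iV}'\,dt+y_{iV}'(0)U_{iV}(0)-y_{iV}'(\ell)U_{iV}(\ell)\Bigr).
$$
For each $i$ fix an edge $E$ of $\Omega_i$, taking a boundary edge if there is one. Replacing $U_{iV}(\ell)$ by the defect $U_{iV}(\ell)-\operatorname{av}_E\hat u_i$ does not change the sum.

Likewise, we may replace $U_{iV}(0)$ by $U_{iV}(0)-U_{i^*V}(0)$, where $i^*$ is the end of the chain in the definition of $Q$. This difference telescopes along the chain into defects, as in Step 1. A subdomain $\Omega_j$ on the chain receives coefficients $\pm\rho_i\omega_{iV}y_{iV}'(0)/\rho_j$. Since $\rho_j\ge\rho_i/Q$, we obtain $\sum_j\rho_j|\alpha_j|^2\lesssim Q\eta^2$. Now (26) and (28) give
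$$
\bigl|\,\|T^*f\|^2-\|y\|^2\bigr|\lesssim Q\eta^2.
$$
For each component, $\|y_{iV}'\|_{L^\infty}^2\le\ell^{-1}\|y_{iV}'\|^2+2\|y_{iV}'\|\,\|y_{iV}''\|$. Lemma 2 gives $\|y\|\le s_1\ell\|f\|\lesssim\ell\|f\|$. Hence $\eta^2\lesssim\Lambda\|f\|(\|y\|+\|f\|)$, and (22) proves (b). ∎

**Proof of Lemma 5.** Let $D=\Omega_i\cup E_{ij}\cup\Omega_j$. Scale and choose coordinates so that $H_i\asymp1$ and the unit disc lies in $D$, with its upper half in $\Omega_i$ and its lower half in $\Omega_j$. Put $k=(p/h)^{1/2}$. We may assume that $k$ is large, since otherwise there is nothing to prove.

Let $\chi_0$ be a fixed smooth cutoff supported in the disc and equal to one near the origin. For a phase $\alpha$, put
$$
w=\chi_0e^{-k|x_2|}\cos(kx_1+\alpha),\qquad\psi=\chi_0e^{-k|x_2|}\sin(kx_1+\alpha).
$$
On each half disc $\|\nabla w\|^2\asymp k$. The Cauchy–Riemann equations give
$$
\|\nabla w+\nabla^\perp\psi\|_{L^2(\Omega_i)}^2+\|\nabla w-\nabla^\perp\psi\|_{L^2(\Omega_j)}^2\lesssim1/k.
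$$
By (P4), $\varepsilon(w)^2+\varepsilon(\psi)^2\lesssim(h/p)^2k^3=1/k$. Let $w_h$ and $\psi_h$ be given by Lemma 7 with $\Sigma=\partial D$. By linearity, $\alpha$ can be chosen so that $w_h$ has mean zero on $E_{ij}$.

Put $u_i=d_{ij}w_h$, $u_j=-d_{ji}w_h$, and $u=0$ in the other subdomains. Then $u\in\tilde W$ for both methods. It has the same interface values as $Pu$, so $\|Pu\|_{S'}\le\|u\|$.

Put $\mathbf q_i=-d_{ij}\nabla^\perp\psi_h$ and $\mathbf q_j=-d_{ji}\nabla^\perp\psi_h$. If $Bx=0$, then $\hat x_i=\hat x_j$ on $E_{ij}$. By (4) and the hypothesis, $\sum_{l=i,j}\rho_l(G_lx_l,\mathbf q_l)=0$. Using (3), we get
$$
\|u+x\|^2\ge\sum_{l=i,j}\rho_l\bigl(2(\nabla u_l,\mathbf q_l)-\|\mathbf q_l\|^2\bigr)=\|u\|^2-\sum_{l=i,j}\rho_l\|\nabla u_l-\mathbf q_l\|^2\ge(1-Ck^{-2})\|u\|^2.
$$
By (7), $\langle F^{-1}Bu,Bu\rangle\ge(1-Ck^{-2})\langle M^{-1}Bu,Bu\rangle$. ∎

## 6 Square subdomains

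Let the unit square be divided into $m\times m$ squares of side $H$, where $m\ge2$. Take a quasiuniform mesh of size $h$, and put $\ell_V=\ell=1+\log(p^2H/h)$. The constants in this section may depend on the quasiuniformity constant.

Consider a checkerboard coefficient with values $\rho$ and $1$. At boundary corners all pairs are clamped, so $\gamma_V=0$. At an interior corner, number the squares cyclically so that $\rho_1=\rho_3=\rho$. Then (10) gives
$$
|A_V\xi|^2=\frac4\pi\bigl(\rho\,d_{12}^2(\xi_2-\xi_4)^2+d_{21}^2(\xi_1-\xi_3)^2\bigr),\qquad\gamma_V=\frac4\pi\,\frac{\max(\rho^{1/2},\rho^{\beta-1/2})}{1+\rho^\beta}. \tag{29}
$$

**Proposition 1.** *(a) For Method E with $\beta=1$, uniformly in $m$ and $\rho$,*
$$
\kappa=\frac{16\rho}{\pi^4(1+\rho)^2}\,\ell^2+O(\ell).
$$

*(b) For Method C with $\rho=1$, $\kappa=s_1^2\ell^2+O(\ell)$ uniformly in $m$. If $m=2$, then $s_1=2/\pi^2$. If $m\ge3$, then*
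$$
\frac{m-3}{m-2}\cdot\frac4{\pi^2}\le s_1\le\frac4{\pi^2}.
$$
*Consequently, neither leading constant in (12) can be improved.*

*Proof.* Part (a) follows from (13), (29) and Theorem 3. In (b) we have $\gamma=2/\pi$ and $Q=1$. The asymptotic formula follows from Theorems 2 and 3, and the upper bound for $s_1$ from Lemma 2.

If $m=2$, all outer end values vanish and only the central corner contributes. Subtracting from $y_V(t)$ the mean of its four entries leaves $\mathcal Ay$ unchanged and does not increase $\|y\|$. The result vanishes at both ends. Hence $s_1\le\gamma/\pi$, and $y_V=(1,0,-1,0)\sin\pi t$ gives equality.

If $m\ge3$, put $y_{iV}=c_i\sin(\pi t/2)$. Here $c_i=0$ on the squares that touch $\partial\Omega$, and $c_i=\pm1$ alternates by rows on the others. Then $\|y\|^2=(m-2)^2\pi^3/4$. By (29), each of the $(m-3)^2$ corners surrounded by interior squares contributes $4/\pi$ to $\|\mathcal Ay\|^2$. This gives the lower bound.

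Since $\Gamma=2\ell/\pi$, the lower constant in (12) is attained for $m=2$, and the upper one is approached as $m\to\infty$. ∎

We report no new experiments, but the formulas can be compared with the tables in [16]. For $16\times16$ squares and constant coefficient, the condition numbers there for $H/h=4,8,16$ are $2.59$, $3.28$ and $4.16$. Thus $\sqrt{\kappa-1}$ increases by $0.249$ and then by $0.268$. By Proposition 1, its asymptotic mean increase per refinement is $s_1\log2$, which lies between $0.260$ and $0.281$.

Formula (29) also shows the effect of the scaling. As $\rho\to\infty$, $\gamma_V$ tends to $0$ if $\beta>1/2$, and to $4/\pi$ if $\beta=1/2$. For $\rho=1000$, $8\times8$ squares and $H/h=16$, the condition numbers reported in [16] are $1.16$ for $\beta=1$ and $9.68$ for $\beta=1/2$. A gain from large jumps is also known for Dirichlet–Neumann preconditioners [21].

## Appendix A. Proof of Lemma 6

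Let $g$ be continuous on $\partial K$ and lie in $\mathbb P_p$ on each side. By (P2), (P1) and the interpolation inequality $\|g\|_{H^{1/2}}^2\lesssim\|g\|_{L^2}\|g\|_{H^1}$, its polynomial extension $q$ of least energy satisfies
$$
\|\nabla q\|_{L^2(K)}^2\lesssim p^2h_K^{-1}\|g\|_{L^2(\partial K)}^2. \tag{30}
$$
Let $\chi\in\mathbb P_p(I)$ be $1-s$ times the reproducing kernel of $\mathbb P_{p-1}(I)$ at $0$, normalized so that $\chi(0)=1$. Then $\chi(1)=0$ and $\|\chi\|_{L^2(I)}\le1/p$.

(a) Set $u^c=0$ on the closed boundary edges. At every other node, take the value of $u^{\rm in}$ from one fixed adjacent triangle. On every other side, take the trace of $u^{\rm in}$ from one fixed adjacent triangle, and correct its endpoint values by multiples of $\chi(s)$ and $\chi(1-s)$.

The triangles of $\Omega_i$ at a node are connected through sides, and (P1) bounds the point values of the jumps. Therefore
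$$
\sum_Kp^2h_K^{-1}\|u^{\rm in}-u^c\|_{L^2(\partial K)}^2\lesssim J_i(u,u).
$$
Inside $K$, let $u^c-u^{\rm in}$ be the least-energy polynomial extension of its boundary values. The map is linear and fixes $W_i^c$. The estimate follows from (30) and (3).

(b) On each triangle with a side on an interface edge, complete $g^{\rm in}$ to a continuous function on $\partial K$. Use the value zero at any unassigned vertex, and combinations of $\chi(s)$ and $\chi(1-s)$ on the remaining sides. Extend by (30), and take zero on all other triangles. The bound follows from (P1), (3) and (5).

(c) Use $\chi$ on the sides issuing from $a$ and zero on all other sides, and extend by (30).

(d) Let $q\in\mathbb P_p(I)$ and $0<s\le1/2$. Taylor's formula, applied forward on $(0,\frac12)$ and backward on $(\frac12,1)$, gives
$$
s\|q'\|_{L^2(I)}\le2\|q(\cdot+s)-q\|_{L^2(0,1-s)}+s^2\|q''\|_{L^2(I)}.
$$
By (P1), the last term can be absorbed when $s\le c/p^2$ with $c$ small. Square, divide by $s^2$ and integrate over this range of $s$. The result is $p^{-2}\|q'\|_{L^2}^2\lesssim|q|_{H^{1/2}(I)}^2$. The trace theorem and scaling finish the proof. ∎

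## Appendix B. Proof of Lemma 7

Let $q_K\in\mathbb P_p(K)$ minimize $\|\nabla(w-q_K)\|_{L^2(K)}$ and have the same mean as $w$ on $K$. Let $\epsilon_K$ be the $H^1$ norm of $w-q_K$ after mapping to $\hat K$. By (P3) and the Poincaré inequality, $\sum\epsilon_K^2\lesssim\varepsilon(w)^2$.

All trace norms below are taken on $\hat K$. We use the standard characterization [18, Section 1.5]
$$
\|g\|_{H^{1/2}(\partial\hat K)}^2\asymp\sum_{\text{sides}}\|g\|_{H^{1/2}(e)}^2+\sum_{\text{vertices}}\int_0^1|g^+(s)-g^-(s)|^2\frac{ds}s, \tag{31}
$$
where $g^\pm$ are the restrictions to the two sides at a vertex, parametrized from that vertex.

*Step 1: a sweep around each node*, as in [7]. Fix a node $a$. Number its triangles $K_1,\dots,K_n$ and its sides $e_0,\dots,e_n$ so that $K_l$ lies between $e_{l-1}$ and $e_l$. For an interior node, $e_n=e_0$. For a boundary node, choose the numbering so that $e_n\in\Sigma$ only if $e_0\in\Sigma$. Parametrize all these sides by $s\in I$, starting from $a$.

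Let $f_l^-$ and $f_l^+$ be the traces of $\varphi_a(w-q_{K_l})$ on $e_{l-1}$ and $e_l$. By (31),
$$
\|f_l^\pm\|_{H^{1/2}(I)}^2+\int_0^1\frac{|f_l^\pm|^2}{1-s}\,ds+\int_0^1\frac{|f_l^+-f_l^-|^2}s\,ds\lesssim\epsilon_{K_l}^2. \tag{32}
$$
Put $k_0=0$ if $e_0\in\Sigma$, and $k_0=f_1^-$ otherwise. Put $k_l=k_{l-1}+f_l^+-f_l^-$ for $l\ge1$, except that $k_n=k_0$ if $e_n=e_0$ or $e_n\in\Sigma$. Define $g^a=\varphi_aw-k_l$ on $e_l$, and $g^a=0$ on all other sides.

On $\partial K_l$, the function $g^a-\varphi_aq_{K_l}$ has the three traces
$$
f_l^--k_{l-1},\qquad f_l^+-k_l,\qquad0.
$$
The first two are equal, except when $l=n$ in the exceptional case. There they differ by $\sum_l(f_l^+-f_l^-)$.

By construction, $g^a$ lies in $\mathbb P_{p+1}$ on $e_0$, and also on $e_n$ in the exceptional case. By induction it lies in $\mathbb P_{p+1}$ on every $e_l$. From (31) and (32),
$$
\|g^a-\varphi_aq_{K_l}\|_{H^{1/2}(\partial K_l)}\lesssim\sum_{K\ni a}\epsilon_K.
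$$
In particular $g^a$ is continuous. Thus $g=\sum_ag^a$ is continuous, lies in $\mathbb P_{p+1}$ on each side, equals $w$ on $\Sigma$, and satisfies $\sum_K\|g-q_K\|_{H^{1/2}(\partial K)}^2\lesssim\varepsilon(w)^2$.

*Step 2: lowering the degree.* Let $L_l$ be the Legendre polynomials on $I$, and let $v_{p+1}$ be the coefficient of $L_{p+1}$ in the expansion of $v$. Put $\mathcal Nv=v_{p+1}(L_{p+1}-L_{p-1})$.

We have $|v_{p+1}|\lesssim p^{1/2}\|v\|_{L^2}$ and, after integration by parts, $|v_{p+1}|\lesssim p^{-1/2}\|v'\|_{L^2}$. The polynomial $L_{p+1}-L_{p-1}$ vanishes at both endpoints. Its $L^2$ norm is $O(p^{-1/2})$ and its $H^1$ norm is $O(p^{1/2})$. Hence $\mathcal N$ is bounded uniformly in $p$ from $L^2$ to $L^2$ and from $H^1$ to $H_0^1$. By interpolation, it is uniformly bounded from $H^{1/2}$ to $H_{00}^{1/2}$.

On every side put $\tilde g=g-\mathcal Ng$. This function has degree $p$, is continuous, and equals $w$ on $\Sigma$. Since $\mathcal Ng=\mathcal N(g-q_K)$ on the sides of $K$, we still have $\sum_K\|\tilde g-q_K\|_{H^{1/2}(\partial K)}^2\lesssim\varepsilon(w)^2$. Let $w_h|_K$ be $q_K$ plus the polynomial extension of $\tilde g-q_K$ with least $H^1(\hat K)$ norm. The estimate follows from (P2), and every step is linear in $w$. ∎

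## References

1. P. F. Antonietti, B. Ayuso de Dios, S. Bertoluzza, M. Pennacchio, Substructuring preconditioners for an h-p Nitsche-type method, arXiv:1301.3175.
2. D. N. Arnold, F. Brezzi, B. Cockburn, L. D. Marini, Unified analysis of discontinuous Galerkin methods for elliptic problems, SIAM J. Numer. Anal. 39 (2002), 1749–1779.
3. O. Axelsson, G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, Numer. Math. 48 (1986), 499–523.
4. I. Babuška, A. Craig, J. Mandel, J. Pitkäranta, Efficient preconditioning for the p-version finite element method in two dimensions, SIAM J. Numer. Anal. 28 (1991), 624–661.
5. S. Badia, J. Droniou, J. Manyer, J. Tushar, Analysis of BDDC preconditioners for non-conforming polytopal hybrid discretisation methods, arXiv:2506.11956.
6. S. Bertoluzza, M. Pennacchio, D. Prada, BDDC and FETI-DP for the virtual element method, arXiv:1708.03599.
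7. D. Braess, V. Pillwein, J. Schöberl, Equilibrated residual error estimates are p-robust, Comput. Methods Appl. Mech. Engrg. 198 (2009), 1189–1197.
8. D. Braess, C. Schwab, Approximation on simplices with respect to weighted Sobolev norms, J. Approx. Theory 103 (2000), 329–337.
9. S. C. Brenner, Analysis of two-dimensional FETI-DP preconditioners by the standard additive Schwarz framework, Electron. Trans. Numer. Anal. 16 (2003), 165–185.
10. S. C. Brenner, L.-Y. Sung, Lower bounds for nonoverlapping domain decomposition preconditioners in two dimensions, Math. Comp. 69 (2000), 1319–1339.
11. J. Brown, Y. He, S. MacLachlan, Local Fourier analysis of balancing domain decomposition by constraints algorithms, arXiv:2108.01841.
12. C. Canuto, L. F. Pavarino, A. B. Pieri, BDDC preconditioners for continuous and discontinuous Galerkin methods using spectral/hp elements with variable local polynomial degree, IMA J. Numer. Anal. 34 (2014), 879–903.
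13. M. Costabel, A. McIntosh, On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains, Math. Z. 265 (2010), 297–320.
14. L. T. Diosady, D. L. Darmofal, A unified analysis of balancing domain decomposition by constraints for discontinuous Galerkin discretizations, SIAM J. Numer. Anal. 50 (2012), 1695–1712.
15. M. Dryja, J. Galvis, M. Sarkis, A FETI-DP preconditioner for a composite finite element and discontinuous Galerkin method, SIAM J. Numer. Anal. 51 (2013), 400–422.
16. M. Dryja, J. Galvis, M. Sarkis, The analysis of FETI-DP preconditioner for full DG discretization of elliptic problems, arXiv:1401.0961.
17. M. Dryja, M. Sarkis, O. B. Widlund, Multilevel Schwarz methods for elliptic problems with discontinuous coefficients in three dimensions, Numer. Math. 72 (1996), 313–348.
18. P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.
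19. P. Houston, D. Schötzau, T. P. Wihler, Energy norm a posteriori error estimation of hp-adaptive discontinuous Galerkin methods for elliptic problems, Math. Models Methods Appl. Sci. 17 (2007), 33–62.
20. P. Kuchment, H. Zeng, Convergence of spectra of mesoscopic systems collapsing onto a graph, J. Math. Anal. Appl. 258 (2001), 671–700.
21. Q. Liang, C. Ma, Z. Wu, X. Xu, A Dirichlet–Neumann preconditioner for finite element discretizations of elliptic problems with highly discontinuous coefficients, arXiv:2612.22366.
22. J. Mandel, R. Tezaur, On the convergence of a dual-primal substructuring method, Numer. Math. 88 (2001), 543–558.
23. W. Prager, J. L. Synge, Approximations in elasticity based on the concept of function space, Quart. Appl. Math. 5 (1947), 241–269.
24. R. Schneckenleitner, S. Takacs, Convergence theory for IETI-DP solvers for discontinuous Galerkin isogeometric analysis that is explicit in h and p, arXiv:2005.09546.
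25. J. Schöberl, C. Lehrenfeld, Domain decomposition preconditioning for high order hybrid discontinuous Galerkin methods on tetrahedral meshes, in Advanced Finite Element Methods and Applications, Springer, 2013.
26. C. Schwab, p- and hp-Finite Element Methods, Oxford University Press, 1998.
27. A. Toselli, O. Widlund, Domain Decomposition Methods: Algorithms and Theory, Springer, 2005.
28. A. Veeser, Approximating gradients with continuous piecewise polynomial functions, Found. Comput. Math. 16 (2016), 723–750.
29. M. Vohralík, p-robust equivalence of global continuous and local discontinuous approximation, a p-stable local projector, and optimal elementwise hp approximation estimates in $H^1$, preprint, 2024.
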